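# Minimax Rates for Noisy Tensor Completion over the Tensor Ring Nuclear Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex tensor ring completion replaces the tensor ring rank by the ranks of $K$ circular unfoldings, and then replaces those ranks by the tensor ring nuclear norm (TRNN). We ask how many observations these two relaxed models need, and determine both minimax rates up to logarithmic factors for every fixed order and window length. Consider balanced unfoldings of a $d\times\cdots\times d$ tensor of even order $K\ge4$, with $N$ observations. The tensors with all ranks at most $R\le d^{K/2-1}$ have $\Theta(dR^2)$ degrees of freedom and minimax risk $dR^2/N$. In its main range, the TRNN ball of effective rank $\rho$ has the cube-root rate $(\rho^2d/N)^{1/3}$. A number of entries nearly linear in $d$ therefore suffices on the whole convex ball, although the TRNN estimator needs $d^{K/2}$. Both results follow from a principle valid for any family of unfoldings, crossing or not. Dimension, metric entropy and minimax risk are governed by the largest sub-box on which all the rank constraints hold automatically.

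**Index Terms**—Tensor completion, tensor ring nuclear norm, minimax rate, metric entropy, tensor sketching.

## I. Introduction

Low-rank tensor completion estimates a multiway array from a few of its entries. A common way to express low rank is to reshape the tensor into several matrices and require each to have small rank or small nuclear norm. For the Tucker and tensor train models, these unfoldings fit into a tree. The constraints then come with a parametrization, and counting its parameters gives the statistical complexity [1], [2], [3].

The tensor ring (TR) model [4] leads to a different situation. Its circular unfoldings, and the TRNN built from them [5], [6], cross one another and fit into no tree. Qiu, Zhou, Zhao and Xie [7] analyzed TRNN-penalized least squares. For TR rank $r$, the leading term of their error bound is of order $r^2d^{\lceil K/2\rceil}/N$ up to a logarithm, and they stated a matching minimax lower bound. Their upper bound uses the TR rank only through the ranks of the circular unfoldings. Their lower bound, however, uses tensors constructed to have low rank in just one unfolding.

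This leaves a basic question. *How hard is completion when all the circular unfoldings have low rank at once, or when only their TRNN is bounded?* Our answer has three parts.

1. For an arbitrary family of unfoldings we define a combinatorial *box number* $\Phi$. The dimension of the rank-constrained set is $\Phi$ up to constants. Its local metric entropy is $\Phi$ up to logarithms, even if each constraint holds only approximately.
2. We prove an oracle inequality for noisy completion and a matching lower bound. They give the minimax rates for circular ranks and for the TRNN ball. In one range the rate for the ball is sharp up to constants.
3. As the main tool, we construct an oblivious sketch of about $\Phi$ rank-one measurements, with a stable decoder built from convex programs.

Section II fixes notation. Section III states the statistical results and compares them with earlier work. Section IV describes the sketch. Proofs are in the appendices.

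## II. Notations and Preliminaries

### A. Notations

Tensors are real and have size $d_1\times\cdots\times d_K$, with $K\ge2$. Put $D=\prod_jd_j$ and $L=\log_2(4D)$. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$.

Positive constants $c,C$ depend only on $K$ and may change between occurrences. Since $L\ge2$, constant factors can be absorbed into $L^C$. An $\varepsilon$-net of a set is a subset that comes within distance $\varepsilon$ of every point of the set. Distances are Frobenius unless stated otherwise.

### B. Tensor Preliminaries

A *cut* is a nonempty proper subset $X\subset[K]$. The unfolding $T_X$ has rows indexed by the modes in $X$ and columns indexed by the other modes. Fix a family $\mathcal F$ of $m\ge1$ cuts and positive integers $\mathbf R=(R_X)_{X\in\mathcal F}$. Define

$$
\tau_{\mathbf R}(T)=\max_{X\in\mathcal F}\ \min_{\operatorname{rank}M\le R_X}\|T_X-M\|_F,\qquad
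\mathcal V_{\mathbf R}=\{T:\tau_{\mathbf R}(T)=0\}.
$$

Each cut has its own approximant $M$. We never assume that a single nearby tensor satisfies all the constraints.

**Definition 1 (Box number).** A box is an integer vector $a$ with $1\le a_j\le d_j$. Write $a_X=\prod_{j\in X}a_j$. The box is *admissible* if $\min(a_X,a_{X^c})\le R_X$ for every $X\in\mathcal F$. The box number $\Phi(\mathbf R)$ is the largest volume $a_{[K]}$ of an admissible box.

Every tensor supported on an admissible box belongs to $\mathcal V_{\mathbf R}$. Replacing $a_j$ by $\max(1,\lfloor a_j/2\rfloor)$ shows that

$$
\Phi(2\mathbf R)\le3^K\Phi(\mathbf R).\tag{1}
$$

**Definition 2 (Circular family and TRNN [5], [7]).** Let all $d_j=d$ and let $1\le s\le K/2$. The circular family consists of the windows $W_k=\{k,\dots,k+s-1\}$, with modes numbered modulo $K$. With equal weights, the TRNN is

$$
\|T\|_{\rm trnn}=\frac1K\sum_{k=1}^K\|T_{W_k}\|_*.
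$$

Window lengths $s$ and $K-s$ give the same norm, so the choice $\lceil K/2\rceil$ of [7] is included. For this family we use a common rank $R$.

**Lemma 1.** *Let*

$$
\varphi(R)=\max\big\{\min(dR^2,d^sR),\ R^{K/s}\big\}.
$$

*For the circular family, $\Phi(R)\le\varphi(R)$ for all integers $R\ge1$. If $R\le d^s$, then also $\Phi(R)\ge2^{-K}\varphi(R)$.*

Appendix A contains the proof. For example, when $K=4$, $s=2$ and $R\le d$, the box $d\times R\times1\times R$ is optimal.

## III. Noisy Completion under Simultaneous Rank Constraints

### A. The Problem Formulation

As in [7], the unknown tensor satisfies $\|T^*\|_\infty\le\delta$, and we observe

$$
y_i=T^*(\omega_i)+\sigma\xi_i,\qquad i=1,\dots,N.
$$

The positions $\omega_i$ are uniform, the $\xi_i$ are standard Gaussian, and all are independent. The upper bounds use only $\mathbb Ee^{t\xi_i}\le e^{t^2}$ for $|t|\le1$, so they also cover sub-exponential noise after rescaling $\sigma$.

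Assume $\delta,\sigma>0$ and $2\le N\le D$. Put $\nu=\max(\delta,\sigma)$ and $\bar N=N\delta^2/\nu^2$. The minimax risk of a class $\mathcal A$ is

$$
\mathfrak R(\mathcal A)=\inf_{\hat T}\ \sup_{T^*\in\mathcal A,\ \|T^*\|_\infty\le\delta}\ \frac{\mathbb E\|\hat T-T^*\|_F^2}{D}.
$$

For $\rho\ge1$, the TRNN ball of effective rank $\rho$ is

$$
\mathcal B_\rho=\big\{T:\|T\|_\infty\le\delta,\ \|T\|_{\rm trnn}\le\delta\sqrt{\rho D}\big\}.
$$

A tensor of TR rank $(r,\dots,r)$ lies in $\mathcal V_{r^2}$. A member of $\mathcal V_R$ bounded by $\delta$ lies in $\mathcal B_R$. These inclusions are the two relaxations made in [7].

### B. Degrees of Freedom and Metric Entropy

Theorems 1–4 hold for every family $\mathcal F$.

**Theorem 1.** $\Phi(\mathbf R)\le\dim\mathcal V_{\mathbf R}\le2^{K+m}\Phi(\mathbf R)$.

Dimension alone does not control covering numbers, and it says nothing about approximate rank. The next theorem is the central estimate.

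**Theorem 2.** *Suppose every $T$ in a nonempty set $\mathcal A$ satisfies $\|T\|_F\le b$ and $\tau_{\mathbf R}(T)\le\tau$. For every positive $\varepsilon\ge L^C\tau$, the set $\mathcal A$ has an $\varepsilon$-net $\mathcal N$ with*

$$
\log|\mathcal N|\le L^C\,\Phi(\mathbf R)\log_2(2+4b/\varepsilon).
$$

The factor $\Phi(\mathbf R)$ is necessary, because $\mathcal V_{\mathbf R}$ contains a linear space of that dimension. Theorems 1 and 2 are proved in Appendices B and E.

### C. Non-asymptotic Upper Bound

**Theorem 3.** *There is an estimator, depending only on the data and on $\mathcal F,\delta,\sigma$, such that for every $T^*$ with $\|T^*\|_\infty\le\delta$,*

$$
\frac{\mathbb E\|\hat T-T^*\|_F^2}{D}\le L^C\min_{\mathbf R}\left\{\frac{\tau_{\mathbf R}(T^*)^2}{D}+\nu^2\frac{\Phi(\mathbf R)}N\right\}.
$$

The estimator, constructed in Appendix F, is penalized least squares over finite nets. It is not computationally efficient.

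### D. Minimax Lower Bound

**Theorem 4.** *If $0<\varepsilon^2\le\min\{\delta^2,\nu^2\Phi(\mathbf R)/N\}$, then*

$$
\mathfrak R\big(\{T\in\mathcal V_{\mathbf R}:\|T\|_F^2\le\varepsilon^2D\}\big)\ge2^{-K-5}\varepsilon^2.
$$

The proof is in Appendix G. Together with Theorem 3, it answers our question.

**Theorem 5.** *Consider the circular family.*

*(a) For $1\le R\le d^s$,*

$$
c\delta^2\min\{1,\varphi(R)/\bar N\}\le\mathfrak R(\mathcal V_R)\le L^C\delta^2\min\{1,\varphi(R)/\bar N\}.
$$

*(b) For $\rho\ge1$, we have $c\delta^2\min(1,\psi)\le\mathfrak R(\mathcal B_\rho)\le L^C\delta^2\min(1,\psi)$, where*

$$
\psi=\max\left\{\min\left[\Big(\frac{\rho^2d}{\bar N}\Big)^{1/3},\Big(\frac{\rho d^s}{\bar N}\Big)^{1/2}\right],\ \Big(\frac{\rho^K}{\bar N^s}\Big)^{1/(K+s)}\right\}.
$$

*(c) If $K=2s\ge4$ and $\rho\bar N\le d^{3s-2}$, then $\psi=(\rho^2d/\bar N)^{1/3}$. If moreover $\rho\bar N\le d^2$, the factor $L^C$ in (b) can be replaced by $C$.*

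The proof is in Appendix H.

**Remark 1 (Cost of the relaxations).** Let $K=2s\ge4$ and $r^2\le d^{s-1}$. The TR model has at most $Kdr^2$ parameters. Keeping only its balanced circular ranks raises the count to order $dr^4$. Enlarging this class to the convex ball $\mathcal B_{r^2}$ costs only logarithms at any fixed accuracy.

**Remark 2 (The TRNN estimator on its own ball).** Let $\hat T$ minimize $\frac12\sum_i(y_i-T(\omega_i))^2+\lambda\|T\|_{\rm trnn}$ over $\|T\|_\infty\le\delta$, for any $\lambda>0$. Setting its unobserved entries to zero gives a feasible $T_0$ with the same data fit. Hence

$$
\|\hat T\|_F\le\|\hat T\|_{\rm trnn}\le\|T_0\|_{\rm trnn}\le\delta\sqrt{d^sN}.
$$

For the constant tensor $T^*\equiv\delta$ in $\mathcal B_1$, the per-entry squared error is thus at least $\delta^2/4$ whenever $N\le d^{K-s}/4$. By Theorem 5, $\bar N\ge dL^C$ already suffices for small error on all of $\mathcal B_1$. Similar failures of sums of norms in exact recovery are known [8], [9].

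### E. Comparisons with Previous Work

1. For fixed $r$, $K\ge3$, $\delta=\sigma$ and large $d$, Theorem 5(a) contradicts the lower bound in [7, Theorem 2]. This remains so if the supremum there is extended from TR rank $r$ to all of $\mathcal V_{r^2}$. For TR rank itself, a complexity linear in $d$ is known from parameter counting [10].
2. Matrix completion on one unfolding [11] gives the rate $(\rho d^{K-s}/\bar N)^{1/2}$ on $\mathcal B_\rho$, up to logarithms. This is informative only when $\bar N>\rho d^{K-s}$. Sample sizes linear in $d$ are known for the M-norm ball [12], which is defined through rank-one decompositions rather than unfoldings.
3. Cadney, Huber, Linden and Winter [13] proved that $\operatorname{rank}T_{X\cap Y}\le\operatorname{rank}T_X\cdot\operatorname{rank}T_Y$. For balanced windows this embeds $\mathcal V_R$ in tree formats with $O(dR^4)$ or $O(dR^2+R^6)$ parameters. It gives linear dependence on $d$ for exact ranks, but not the correct dependence on $R$ throughout. Appendix H uses an approximate form of this inequality.
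4. Sheshadri [14, Lemma 16.65] bounds the dimension of intersections of compression spaces over Walsh cuts by counting leading coordinates. Theorem 1 uses a closely related pivot count, together with the entropy form of the Bollobás–Thomason box theorem [15]. The stable estimate in Theorem 2 needs a different argument.

## IV. Sketching and Reconstruction Algorithms

To compress one side of a cut, one would normally multiply the unfolding by a dense random matrix. That would destroy low rank across the crossing cuts. We therefore apply only maps that act on individual modes, which cannot increase any unfolding rank. The right output size for each mode depends on the tensor, so we use all dyadic choices.

### A. Sketching One Side of a Cut

Fix an integer $q\ge1$. For sizes $n_1,\dots,n_k$ and a real $R\ge1$, define an *$R$-sketch* $S$ recursively. If $k=0$, set $S=1$. Otherwise, $S$ is the vertical stack of the matrices

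$$
G_a\otimes S_a,\qquad a\in\{1,2,4,\dots\},\quad a\le\min(n_1,R).
$$

Here $G_a\in\mathbb R^{qa\times n_1}$ has independent $N(0,1/(qa))$ entries, and $S_a$ is an $(R/a)$-sketch for $n_2,\dots,n_k$. All these matrices are independent.

Up to row order, $S$ consists of at most $\prod_j\log_2(2n_j)$ blocks. Each block is a Kronecker product of independent Gaussian matrices with $qa_1,\dots,qa_k$ rows, where

$$
a_j\le n_j,\qquad \prod_ja_j\le R.\tag{2}
$$

Each block preserves squared norms in expectation.

Write $|Z|_R=\max(\|Z\|,\|Z\|_F/\sqrt R)$.

**Lemma 2.** *Let $n=\prod_jn_j$, $Z\in\mathbb R^{n\times p}$ and $\ell\ge\log_2(2\max(qn,p))$. There is a matrix $Y$, depending measurably on $Z$ and on the Gaussians in $S$, such that for every fixed $M$ with $n$ rows,*

$$
\mathbb E\|Y\|^2\le\kappa_k|Z|_R^2,\qquad
\mathbb E\|(Z^\top-YS)M\|_F^2\le\frac{\kappa_k}q|Z|_R^2\|M\|_F^2.
$$

*Here $\kappa_k=(C_0\ell^3)^k$ and $C_0$ is an absolute constant.*

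Increasing $q$ reduces the error polynomially, while the bound on $Y$ grows only logarithmically. The mode-by-mode allocation in the proof (Appendix C) was suggested by successive decoding in quantum state merging [16].

### B. The Recursive Sketch and Its Decoder

List the cuts as $X_1,\dots,X_m$ and put $\Lambda=\log_2(4qD)$.

**Algorithm 1 (Sketch $\mathcal S$).** Build a tree of tensors with root $T$. At each node of depth $t-1$, for $t=1,\dots,m$:

1. Let $M$ be the $X_t$-unfolding of the tensor at the node.
2. Draw fresh independent $R_{X_t}$-sketches $S$ and $S'$ for its row modes and column modes.
3. Form $A=SM$, $B=MS'^\top$ and $\Gamma=SMS'^\top$.
4. Fold each block of these matrices into a $K$th-order tensor and make it a child of the node.

Output the entries of all tensors at depth $m$.

**Algorithm 2 (Decoder $\mathcal D$).** Work from the leaves to the root. At each internal node:

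1. Assemble the estimates of the children into $\tilde A,\tilde B,\tilde\Gamma$.
2. Let $\tilde Q$ minimize $\|\tilde A-\tilde\Gamma Q\|_F$ subject to $\|Q\|\le\kappa$. The value $\kappa=\Lambda^C$ is fixed in Appendix D. Among minimizers, take the one of least Frobenius norm.
3. Return the folding of $\tilde B\tilde Q$.

A single step is a norm-constrained version of generalized Nyström reconstruction [17], [18], which has been extended to tensor trains in [19].

### C. Complexity and Stability Analysis

The decoder solves at most $\Lambda^C$ convex least-squares problems. Its guarantee, proved in Appendix D, is as follows.

**Theorem 6.** *The random linear map $\mathcal S$ consists of at most $(q\Lambda)^C\Phi(\mathbf R)$ inner products with rank-one tensors. For each fixed $T$, with probability at least $3/4$, we have $\|\mathcal ST\|_2\le\Lambda^C\|T\|_F$ and, simultaneously for all $z$,*

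$$
\|\mathcal D(z)-T\|_F\le\Lambda^C\Big(\tau_{\mathbf R}(T)+q^{-1/2}\|T\|_F+\|z-\mathcal ST\|_2\Big).
$$

## V. Conclusions

Up to logarithms, the statistical complexity of simultaneous rank constraints is the volume of the largest admissible box. For circular unfoldings, this shows that the TRNN ball retains enough structure for completion from nearly linearly many entries. The $d^{\lceil K/2\rceil}$ requirement of [7] comes from the estimator.

Two limitations remain. Our logarithmic exponents grow with $K$, and we removed them only in Theorems 1 and 5(c). We also give no polynomial-time completion algorithm. The reduction of Barak and Moitra [20] is evidence against one at nearly linear sample sizes.

## Appendix A: Proof of Lemma 1

Let $a$ be admissible with volume $V$. Call $k$ *light* if $a_{W_k}\le R$. If every $k$ is light, then $V^s=\prod_ka_{W_k}\le R^K$. If none is light, then $V^{K-s}=\prod_ka_{W_k^c}\le R^K$. In both cases $V\le R^{K/s}$.

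Otherwise some $k$ is light and $k+1$ is not, so $a_{W_{k+1}^c}\le R$. The union $W_k\cup W_{k+1}^c$ misses only mode $k+s$, which gives $V\le dR^2$. Also $V=a_{W_{k+1}}a_{W_{k+1}^c}\le d^sR$. This proves the upper bound.

Now let $R\le d^s$. The cube with side $\lfloor R^{1/s}\rfloor$ is admissible and has volume at least $2^{-K}R^{K/s}$.

For the other term, take integers $1\le u,v\le d$ with $u^{s-1}v\le R$. Set $a_0=d$, $a_s=v$, and $a_j=u$ on the *marked* modes $0<|j|<s$. Set all remaining sides to 1.

A window containing mode 0 contains exactly $s-1$ marked modes, so its complement has product $u^{s-1}v$. The marked modes form two runs of length $s-1$, separated by modes 0 and $s$. A window avoiding 0 therefore contains at most $s-1$ of them and has product at most $u^{s-1}v$. So the box is admissible, with volume $du^{2s-2}v$.

If $R\ge d^{s-1}$, the choice $u=d$, $v=\lfloor R/d^{s-1}\rfloor$ gives volume at least $d^sR/2$. Otherwise $s\ge2$, and $u=\lfloor R^{1/(s-1)}\rfloor$, $v=1$ gives volume at least $2^{-K}dR^2$. ∎

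## Appendix B: Proof of Theorem 1

An admissible box gives the lower bound.

For the upper bound, order all multi-indices lexicographically, and do the same for the rows and columns of each unfolding. If $x'\le x$ and $y'\le y$, then entry $(x',y')$ comes no later than $(x,y)$.

For $T\in\mathcal V_{\mathbf R}$, let $I_X$ index the rows of $T_X$ that are not in the span of earlier rows. Define $J_X$ likewise for columns. Both have at most $R_X$ elements. Fixing all these sets partitions $\mathcal V_{\mathbf R}$ into finitely many semialgebraic pieces. For one piece, let

$$
\Omega=\{i:\ i_X\in I_X\text{ or }i_{X^c}\in J_X,\text{ for every }X\in\mathcal F\}.
$$

If $i\notin\Omega$, choose a cut for which both alternatives fail. The leading submatrix ending at $i$ has the form $\left(\begin{smallmatrix}A&v\\u^\top&t\end{smallmatrix}\right)$. Its last row and last column depend on the earlier ones, so $t=u^\top A^+v$, where $A^+$ is the pseudoinverse. (If $A$ is empty, $t=0$.) Thus $T(i)$ is determined by earlier entries. Restriction to $\Omega$ is injective on the piece, whose dimension is therefore at most $|\Omega|$.

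Choosing one alternative for each cut covers $\Omega$ by $2^m$ sets. Let $\zeta$ be uniform on a nonempty one, $\Omega_0$. Put $b_j=\exp H(\zeta_j\mid\zeta_1,\dots,\zeta_{j-1})\in[1,d_j]$, where $H$ is Shannon entropy. The chain rule gives $\prod_jb_j=|\Omega_0|$. Since conditioning reduces entropy, $b_Y\le\exp H(\zeta_Y)\le R_X$ for the chosen side $Y$ of each cut $X$. The box $(\lfloor b_j\rfloor)_j$ is thus admissible, and $|\Omega_0|\le2^K\Phi(\mathbf R)$. ∎

## Appendix C: Proof of Lemma 2

We use the following bound [21, Theorem 1.5]. If $E$ is a centered jointly Gaussian $p_1\times p_2$ matrix and $v=\max(\|\mathbb EEE^\top\|,\|\mathbb EE^\top E\|)$, then $\mathbb P(\|E\|\ge t)\le(p_1+p_2)e^{-t^2/(2v)}$. Integration gives the first estimate below. The second is the usual Gaussian fourth-moment bound. Constants in this appendix are absolute.

$$
(\mathbb E\|E\|^4)^{1/2}\le Cv\log(p_1+p_2),\qquad \mathbb E\|E\|_F^4\le3(\mathbb E\|E\|_F^2)^2.\tag{3}
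$$

We induct on $k$. For $k=0$ take $Y=Z^\top$. For $k\ge1$, normalize $|Z|_R=1$. Let $Z_i$ and $M_i$, $i\in[n_1]$, be the row blocks obtained by fixing the first mode. The matrix $H=\sum_iZ_iZ_i^\top$ satisfies $\operatorname{tr}H\le R$ and $\|H\|\le\min(n_1,R)$.

Let $\Pi_1$ be the spectral projector of $H$ for $[0,2)$, and let $\Pi_a$ be the projector for $[a,2a)$ when $a\ge2$. Over the values of $a$ used in $S$, these sum to the identity. For $a\ge2$ we have $\operatorname{rank}\Pi_a\le R/a$. Put

$$
\bar Z_a=(G_a\otimes\Pi_a)Z,\qquad \bar M_a=(G_a\otimes I)M.
$$

*Step 1: the first mode.* The product $\bar Z_a^\top\bar M_a$ is the average of $qa$ independent copies of $\sum_{i,j}g_ig_jZ_i^\top\Pi_aM_j$, where $g$ is standard Gaussian. One copy has mean $\sum_iZ_i^\top\Pi_aM_i$. By Wick's formula, its total variance is at most

$$
2\sum_{i,j}\|Z_i^\top\Pi_aM_j\|_F^2=2\sum_j\operatorname{tr}(M_j^\top\Pi_aH\Pi_aM_j)\le4a\sum_j\|\Pi_aM_j\|_F^2.
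$$

Dividing by $qa$ and summing over the independent levels gives

$$
\mathbb E\Big\|Z^\top M-\sum_a\bar Z_a^\top\bar M_a\Big\|_F^2\le\frac4q\|M\|_F^2.\tag{4}
$$

We next construct matrices $Y_a$ such that

$$
\mathbb E\|Y_a\|^2\le C\ell\kappa_{k-1},\qquad
\mathbb E\|\bar Z_a^\top\bar M_a-Y_a(G_a\otimes S_a)M\|_F^2\le\frac{C\ell\kappa_{k-1}}q\|M\|_F^2.\tag{5}
$$

*Step 2: the levels $a\ge2$.* We have

$$
\mathbb E\bar Z_a\bar Z_a^\top=\frac1{qa}I\otimes\Pi_aH\Pi_a\preceq2I,\qquad \mathbb E\bar Z_a^\top\bar Z_a\preceq Z^\top Z\preceq I.
$$

So (3) gives $(\mathbb E\|\bar Z_a\|^4)^{1/2}\le C\ell$.

Since $|\Pi_a|_{R/a}\le1$, the induction hypothesis applied to $\Pi_a$ and $S_a$ supplies a matrix $Y_a'$ independent of $G_a$. Set $Y_a=\bar Z_a^\top(I\otimes Y_a')$. The first bound in (5) follows by independence. The error in the second bound equals

$$
\bar Z_a^\top\big(I\otimes(\Pi_a-Y_a'S_a)\big)\bar M_a.
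$$

Given $G_a$, its expected squared norm is at most $\kappa_{k-1}q^{-1}\|\bar Z_a\|^2\|\bar M_a\|_F^2$. Cauchy–Schwarz and (3) now give (5).

*Step 3: the level $a=1$.* The rank of $\Pi_1$ can be large, so we treat the $q$ slices separately. Let $g^1,\dots,g^q$ be the rows of $\sqrt q\,G_1$, and set

$$
Z^{(t)}=\sum_ig_i^t\Pi_1Z_i,\qquad M^{(t)}=\sum_ig_i^tM_i.
$$

Then $\mathbb EZ^{(t)}Z^{(t)\top}\preceq2I$, $\mathbb EZ^{(t)\top}Z^{(t)}\preceq I$ and $\mathbb E\|Z^{(t)}\|_F^2\le R$. By (3), $(\mathbb E|Z^{(t)}|_R^4)^{1/2}\le C\ell$.

Conditionally on $G_1$, apply the induction hypothesis to each $Z^{(t)}$ and $S_1$, obtaining $Y^{(t)}$. Set $Y_1=q^{-1/2}[Y^{(1)},\dots,Y^{(q)}]$. Then $\|Y_1\|^2\le q^{-1}\sum_t\|Y^{(t)}\|^2$, and the error in (5) is

$$
\frac1q\sum_t\big(Z^{(t)\top}-Y^{(t)}S_1\big)M^{(t)}.
$$

By convexity and induction, its expected squared norm is at most $\kappa_{k-1}q^{-1}\mathbb E\big[|Z^{(1)}|_R^2\|M^{(1)}\|_F^2\big]$. Cauchy–Schwarz and (3) again give (5).

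*Step 4: assembly.* Let $Y$ be the horizontal concatenation of the at most $\ell$ matrices $Y_a$. Then $\mathbb E\|Y\|^2\le C\ell^2\kappa_{k-1}$. By (4), (5) and the triangle inequality,

$$
\mathbb E\|(Z^\top-YS)M\|_F^2\le q^{-1}\big(2+\ell\sqrt{C\ell\kappa_{k-1}}\big)^2\|M\|_F^2.
$$

Both claims follow when $C_0$ is large enough. ∎

## Appendix D: Proof of Theorem 6

*Size.* We claim that each node of depth $t$ has mode sizes $n_j\le q^tb_j$ for some box $b$ that is admissible for $X_1,\dots,X_t$. At the root take $b_j=d_j$.

In a child at depth $t$, a sketched mode has size $qa_j$ with $a_j\le n_j\le q^{t-1}b_j$. Hence $qa_j\le q^t\min(a_j,b_j)$. Replace $b_j$ by $\min(a_j,b_j)$ in the sketched modes. The earlier constraints persist because the box only shrinks. The constraint for $X_t$ holds by (2), since at least one whole side was sketched. This proves the claim.

Each node therefore has at most $q^{mK}D$ entries and at most $\Lambda^C$ children. The tree has at most $\Lambda^C$ nodes, and each leaf has at most $q^{mK}\Phi(\mathbf R)$ entries. A leaf is obtained from $T$ by modewise maps, so its entries are inner products of $T$ with rank-one tensors.

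*A good event.* The map from $T$ to the tensor $T^v$ at a node $v$ preserves squared norms in expectation and increases no unfolding rank. Applying it to $T$, and to the best approximant for each cut, gives

$$
\mathbb E\|T^v\|_F^2=\|T\|_F^2,\qquad \mathbb E\,\tau_{\mathbf R}(T^v)^2\le m\,\tau_{\mathbf R}(T)^2.\tag{6}
$$

At an internal node of depth $t-1$, condition on its unfolding $M$. Let $U$ contain the leading $R_{X_t}$ left singular vectors, or all of them if there are fewer. Lemma 2 with $Z=U$ and $\ell=C\Lambda$ gives a matrix $Y_0$. Put $Y=UY_0$ and

$$
E_1=M-YA=(I-UU^\top)M+U(U^\top-Y_0S)M.
$$

The same construction for $M^\top$ and $S'$ gives $Q$ and $E_2=M-BQ$.

Let $\beta=\tau_{\mathbf R}(T)+q^{-1/2}\|T\|_F$. Lemma 2 and (6) bound the second moments of $\|Y\|$ and $\|Q\|$ by $\Lambda^C$, and those of $\|E_1\|_F$ and $\|E_2\|_F$ by $\Lambda^C\beta^2$. Given $M$, the matrix $E_1$ is independent of $S'$, and $E_2$ is independent of $S$. Hence $\|E_1S'^\top\|_F$ and $\|SE_2\|_F$ also have second moments at most $\Lambda^C\beta^2$.

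Apply Markov's inequality and a union bound over the nodes. For suitable $\kappa=\Lambda^C$ and $e=\Lambda^C\beta$, with probability at least $3/4$ we have $\|\mathcal ST\|_2\le\Lambda^C\|T\|_F$ and, at every internal node,

$$
\|Y\|,\|Q\|\le\kappa,\qquad \|E_1\|_F,\ \|E_1S'^\top\|_F,\ \|SE_2\|_F\le e.
$$

*Decoding.* Work on this event. Suppose $\tilde A,\tilde B,\tilde\Gamma$ each have Frobenius error at most $\Delta$. Since $A-\Gamma Q=SE_2$ and $Q$ is feasible,

$$
\|\tilde A-\tilde\Gamma\tilde Q\|_F\le e+(1+\kappa)\Delta.
$$

Using $Y\Gamma=B-E_1S'^\top$, we obtain

$$
\begin{aligned}
M-\tilde B\tilde Q={}&E_1+Y(A-\tilde A)+Y(\tilde A-\tilde\Gamma\tilde Q)\\
&+Y(\tilde\Gamma-\Gamma)\tilde Q-E_1S'^\top\tilde Q+(B-\tilde B)\tilde Q.
\end{aligned}
$$

Its norm is at most $3\kappa e+5\kappa^2\Delta$. So the error at a node is at most $\Lambda^C$ times the sum of $\beta$ and the largest error among its children. The leaf errors are at most $\|z-\mathcal ST\|_2$. Iterating over the $m\le2^K$ levels proves the theorem. ∎

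## Appendix E: Proof of Theorem 2

Let $C_1$ be the constant of Theorem 6. Choose $q=\lceil L^{C_2}\rceil$, with $C_2$ so large that $\Lambda^{C_1}q^{-1/2}\le1/16$. This is possible because $\Lambda\le(C_2+2)L$. Assume $\varepsilon\ge16\Lambda^{C_1}\tau$.

Fix $T_0\in\mathcal A$. Let $P\subset\mathcal A$ lie within distance $2\varepsilon$ of $T_0$ and have pairwise distances greater than $\varepsilon$. The tensors $T'=(T-T_0)/(2\varepsilon)$, $T\in P$, have norm at most 1 and pairwise distances greater than $1/2$. They also satisfy $\tau_{2\mathbf R}(T')\le\tau/\varepsilon$.

Use the sketch with ranks $2\mathbf R$. By (1), it has $n\le L^C\Phi(\mathbf R)$ coordinates. By averaging, some realization satisfies the conclusions of Theorem 6 for at least three quarters of the $T'$.

The sketches of these tensors lie in the Euclidean ball of radius $\Lambda^{C_1}$. Round them to a $(\Lambda^{-C_1}/16)$-net of this ball with at most $(1+32\Lambda^{2C_1})^n$ points. The decoder recovers each tensor from its rounded sketch to within $3/16$. Distinct tensors therefore have distinct rounded sketches, and

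$$
\log|P|\le L^C\Phi(\mathbf R).
$$

A maximal such $P$ is an $\varepsilon$-net of the part of $\mathcal A$ within $2\varepsilon$ of $T_0$. So a $2\varepsilon$-net of $\mathcal A$ can be refined to an $\varepsilon$-net while adding at most $L^C\Phi(\mathbf R)$ to its log-cardinality. The same holds at every larger scale. A single point is a $2b$-net, and at most $\log_2(2+4b/\varepsilon)$ refinements are needed. ∎

## Appendix F: Proof of Theorem 3

We use the standard complexity regularization argument [22]. Let $\mathcal N$ be a finite list of tensors bounded by $\delta$, with weights $w$ satisfying $\sum e^{-w(T)}\le1$. Let $\hat T$ minimize $\sum_i(y_i-T(\omega_i))^2+8\nu^2w(T)$ over $\mathcal N$. Writing $\mathcal E(T)=\|T-T^*\|_F^2/D$, we claim that

$$
\mathbb E\,\mathcal E(\hat T)\le4\min_{T\in\mathcal N}\big\{\mathcal E(T)+8\nu^2w(T)/N\big\}.\tag{7}
$$

Put $\lambda=1/(8\nu^2)$, $h_i=(T-T^*)(\omega_i)$ and $Z(T)=\sum_i(h_i^2-2\sigma\xi_ih_i)$. Then $\hat T$ minimizes $\lambda Z+w$. Since $|h_i|\le2\delta$,

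$$
\mathbb E\big[e^{-\lambda(h_i^2-2\sigma\xi_ih_i)}\mid\omega_i\big]\le e^{-\lambda h_i^2/2}\le1-\lambda h_i^2/4.
$$

Hence $\mathbb E\sum_T\exp\{\lambda N\mathcal E(T)/4-\lambda Z(T)-w(T)\}\le1$. Keep only the term $\hat T$ and apply Jensen's inequality. For every $T\in\mathcal N$ this gives

$$
\tfrac14\lambda N\,\mathbb E\,\mathcal E(\hat T)\le\mathbb E[\lambda Z(\hat T)+w(\hat T)]\le\lambda N\mathcal E(T)+w(T),
$$

which is (7).

For $\mathbf R\in[D]^{\mathcal F}$ and $0\le j\le\lceil L\rceil$, let $\mathcal A_{\mathbf R,j}$ consist of the tensors bounded by $\delta$ with $\tau_{\mathbf R}\le2^{-j}\delta\sqrt D$. By Theorem 2, it has an $L^C2^{-j}\delta\sqrt D$-net $\mathcal N_{\mathbf R,j}$ of log-cardinality at most $L^C\Phi(\mathbf R)$.

Let $\mathcal N$ list all these nets. Give a member of $\mathcal N_{\mathbf R,j}$ the weight $\log|\mathcal N_{\mathbf R,j}|+\log(D^m(L+2))$. For any $\mathbf R$, take the largest $j$ with $T^*\in\mathcal A_{\mathbf R,j}$; the value $j=0$ always qualifies. Then $4^{-j}\delta^2\le4\tau_{\mathbf R}(T^*)^2/D+\delta^2/N$. Inserting the nearest point of $\mathcal N_{\mathbf R,j}$ into (7) proves the theorem. ∎

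## Appendix G: Proof of Theorem 4

We apply Assouad's method. Let $a$ be an admissible box of volume $\Phi$. In mode $j$, choose $a_j$ disjoint intervals of a common length $l_j\le\lfloor d_j/a_j\rfloor$. Their products form $\Phi$ cells, each of probability $p=\prod_jl_j/D$.

For $\theta\in\{\pm1\}^\Phi$, let $T_\theta$ equal $\gamma\theta_z$ on cell $z$ and zero elsewhere, where $\gamma^2p\Phi=2^{-K}\varepsilon^2$. Its $X$-unfolding has at most $a_X$ distinct nonzero rows and $a_{X^c}$ distinct nonzero columns. So $T_\theta\in\mathcal V_{\mathbf R}$, and $\|T_\theta\|_F^2\le\varepsilon^2D$.

We choose the lengths so that

$$
\gamma\le\delta,\qquad Np\min(1,\gamma^2/\sigma^2)\le1.\tag{8}
$$

The largest lengths give $p=p_{\max}\ge2^{-K}/\Phi$, and then $\gamma\le\varepsilon\le\delta$. This choice satisfies (8) if $p_{\max}\le1/N$. It also does if $\sigma\ge\delta$, since then $Np\gamma^2\le N\varepsilon^2/\Phi\le\sigma^2$.

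In the remaining case, $\nu=\delta$ and $p_{\max}>1/N\ge1/D$. Increasing one length by 1 at most doubles $p$, so some choice has $1/(2N)<p\le1/N$. Then $\gamma^2\le2^{1-K}N\varepsilon^2/\Phi\le\delta^2$, and (8) holds.

If $\theta$ and $\theta'$ differ in one cell, the Hellinger affinity of their data distributions is

$$
\big(1-p+pe^{-\gamma^2/(2\sigma^2)}\big)^N\ge(1-1/N)^N\ge\tfrac14.
$$

By Cauchy–Schwarz, $\int\min(dP_\theta,dP_{\theta'})\ge1/32$. For any estimate, its two normalized losses on that cell add up to at least $2p\gamma^2$. Averaging over $\theta$ and summing over cells gives risk at least $\Phi p\gamma^2/32=2^{-K-5}\varepsilon^2$. ∎

## Appendix H: Proof of Theorem 5

The zero estimator has risk at most $\delta^2$. Part (a) thus follows from Theorems 3 and 4 and Lemma 1.

*Part (b).* Extend $\varphi$ to real $R>0$ by its formula. It is increasing, with $\varphi(2R)\le2^K\varphi(R)$ and $\varphi(d^s)=D$. Let $R_*$ solve $R_*\varphi(R_*)=\rho\bar N$. Explicitly,

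$$
R_*=\min\Big\{\max\big[(\rho\bar N/d)^{1/3},(\rho\bar N/d^s)^{1/2}\big],\ (\rho\bar N)^{s/(K+s)}\Big\},
$$

so $\psi=\rho/R_*=\varphi(R_*)/\bar N$.

The singular values of any matrix satisfy $\sum_{i>R}\sigma_i^2\le(\sum_i\sigma_i)^2/R$. Therefore

$$
\tau_R(T)\le K\|T\|_{\rm trnn}/\sqrt R.\tag{9}
$$

If $\psi\ge1$, the zero estimator gives the upper bound. Otherwise $R_*>1$, and Theorem 3 with $R=\lceil R_*\rceil$ gives it.

A tensor in $\mathcal V_R$ with $\|T\|_F^2\le\varepsilon^2D$ has TRNN at most $\varepsilon\sqrt{RD}$. Theorem 4 and Lemma 1 thus yield

$$
\mathfrak R(\mathcal B_\rho)\ge c\delta^2\min\{1,\ \rho/R,\ \varphi(R)/\bar N\},\qquad 1\le R\le d^s.
$$

If $1\le R_*\le d^s$, take $R=\lfloor R_*\rfloor$. If $R_*<1$, take $R=1$ and use $\varphi(1)/\bar N>\rho\ge1$. If $R_*>d^s$, take $R=d^s$ and use $\rho/R>D/\bar N\ge1$. In each case the lower bound follows.

*Part (c).* When $K=2s$ and $R\le d^{s-1}$, we have $\varphi(R)=dR^2$. This gives the stated value of $\psi$.

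To remove the logarithms, we first show that for $t\ge1$ the set

$$
\mathcal K_t=\{T:\|T\|_F\le1,\ \|T\|_{\rm trnn}\le t\}
$$

can be covered by $\exp(C(dt^4+t^{10}))$ balls of radius $1/4$.

Fix $T\in\mathcal K_t$ and a mode $j$. Let $\eta=1/(768K)$ and $R=\lceil K^2t^2/\eta^2\rceil$. The windows $W=W_{j-s+1}$ and $W'=W_j$ meet exactly in $j$. By (9), there are orthogonal projectors $P,P'$ of rank at most $R$, acting on the modes in $W,W'$, with $\|T-PT\|_F\le\eta$ and $\|T-P'T\|_F\le\eta$.

Let $H,H'$ be their partial traces onto mode $j$. Both are positive semidefinite with trace at most $R$. Let $\Pi$ be the spectral projector of $H$ for $[0,\eta^2/R]$. Then $\operatorname{rank}(I-\Pi)\le R^2/\eta^2\le Ct^4$. As an operator on the modes in $W\cup W'$,

$$
\|P\Pi P'\|_F^2=\operatorname{tr}(\Pi P\Pi P')=\operatorname{tr}(\Pi H\Pi H')\le\eta^2.
$$

It follows that $\|\Pi T\|_F^2\le2\eta+\langle PT,\Pi P'T\rangle\le3\eta$.

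Doing this in all modes, $T$ is within $\sqrt{3K\eta}=1/16$ of a Tucker tensor $G\times_1U_1\cdots\times_KU_K$. Here each $U_j$ has $k\le\min(d,Ct^4)$ orthonormal columns. The core $G=T\times_1U_1^\top\cdots\times_KU_K^\top$ satisfies $\|G\|_F\le1$ and $\|G\|_{\rm trnn}\le t$.

Each factor has a spectral-norm $1/(16K)$-net of size $e^{Cdk}$, by the volume bound. For the cores, use Theorem 2 in format $k\times\cdots\times k$, where the logarithmic parameter is at most $C\log_2(2t)$. By (9), a rank $R'\le Ct^2\log_2^C(2t)$ allows the scale $1/16$. By Lemma 1, the resulting net has log-cardinality at most $CkR'^2\log_2^C(2t)\le Ct^{10}$. The three errors add up to at most $3/16$, which proves the covering claim.

Now assume $\rho\bar N\le d^2$. As before, we may assume $\psi<1$. Rescale $\mathcal B_\rho$ by $1/(\delta\sqrt{\rho D})$, so that TRNN and Frobenius norm are both at most 1. Repeat the refinement argument of Appendix E. At scale $\varepsilon$, the normalized differences lie in $\mathcal K_t$ with $t=\max(1,1/\varepsilon)$, and a ball of radius $1/4$ contains at most one of them.

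Summing over dyadic scales gives an $R_*^{-1/2}$-net of log-cardinality at most $C(dR_*^2+R_*^5)$. This is at most $CdR_*^2$, because $R_*^3=\rho\bar N/d\le d$. Undoing the scaling and applying (7) with constant weights gives

$$
\mathfrak R(\mathcal B_\rho)\le4\delta^2\rho/R_*+C\nu^2dR_*^2/N\le C\delta^2\psi.\qquad∎
$$
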